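\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\Sopt}{S^{\rm opt}}
\newcommand{\Ssig}{S^{\rm sig}}

\title{\LARGE\bf
On Information Design with Endogenous Road Hazards:\\ How Close Can Warnings Come to Centralized Control?
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Vehicle-to-vehicle (V2V) hazard warnings change how people drive, and thereby change the hazards being reported.
Gould and Brown showed on a single road that this feedback can make warnings harmful.
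We ask how well the best warning policy performs on an arbitrary network with partial adoption, compared with a planner who has the same sensors and can give orders.
We assume that hazards are independent across sites, that accident odds and delays depend on average loads, and that drivers share the same costs.
Suppose odds and delays grow with degree at most $d$ and accidents are detected with probability at most $q$.
We prove that the worst-case ratio of social costs, over games with arbitrary sets of driving plans, is exactly
$\sup_{0\le t<1}(1-qt^{d+1})/(1-t+(1-q)t^{d+1})$.
This is the classical price of anarchy at $q=0$.
It equals $d+1$ at $q=1$, where it is already tight for ordinary route choice.
The bound holds at every equilibrium of a feedback policy that keeps the frequency of hazard reports fixed and shows each driver only a recommended plan.
In contrast, with perfect sensors, policies that treat all equipped drivers alike admit no finite bound.
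\end{abstract}

\section{Introduction}
\label{sec:intro}
Connected vehicles give the operator of a road system a detailed view of its hazards, but little authority over its drivers.
The operator can choose what appears on a dashboard, and the driver then does what is best for herself.
It is natural to ask how much of the value of the sensing technology survives this division of control.

Information design~\cite{KG} is the standard framework for such questions.
More information can make traffic worse~\cite{AMMO}, and much is known about choosing public~\cite{GHKK} or private~\cite{DKM,ZS,ACC} signals in routing games.
These design results treat the state of the roads as exogenous.
In that setting a simple policy is never very bad: disclosing the state to everyone produces an ordinary routing game in each state, to which the price of anarchy bounds of~\cite{RT,R03} apply.
Accordingly, the gain from more elaborate signaling is at most the price of anarchy~\cite{NX}.

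Accidents, however, are caused by drivers.
Gould and Brown~\cite{GB22} introduced a model in which the accident probability depends on the habitual behavior of drivers, which in turn depends on the warnings they see.
They found that warnings can raise both accident frequency and social cost.
Later work added false positives~\cite{GB23}, and studied the adoption level under a revised consistency equation~\cite{LBP}.
These papers consider one road and optimize one number, the probability that a warning is displayed.
Networks and richer policies are the two directions left open in~\cite{GB22}, and we know of no guarantee comparing warnings with centralized control in either.

This paper treats both directions together.
We allow any network, any pattern of adoption, and any signaling policy.
We assume that hazards are independent across sites, that accident odds and delays depend on average loads, and that all drivers value delays and crashes alike.
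Theorem~\ref{thm:main} gives a policy whose equilibria cost at most $\alpha(d,q)\le d+1$ times the centralized optimum, where $d$ bounds the growth of odds and delays and $q$ bounds the detection probability.
For affine odds and delays, the factor rises from $4/3$ with useless sensors to $2$ with perfect ones.
Theorem~\ref{thm:tight} shows that no policy has a better worst-case factor; this uses general plan sets for $q<1$ and only route choice for $q=1$.
Theorem~\ref{thm:broadcast} shows that the guarantee for exogenous states has no direct analogue.
With perfect sensors, full disclosure, silence, and every other broadcast policy can all be arbitrarily far from optimal in the same network.

Several of our tools are borrowed.
The last step of the upper bound is the variational argument of~\cite{R03,CSS}, and Proposition~\ref{prop:bicriteria} is modeled on the bicriteria bound of~\cite{RT}.
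We use the logit form of entropy-regularized transport~\cite{Wilson} and the tribes construction of~\cite{BL}.
Resampling an input while controlling its distribution is reminiscent of reductions in Bayesian mechanism design~\cite{HL}, and keeping drivers off a road by leaving them uninformed appears in~\cite{NX}.
The new step is to show that a suitable recommendation reveals so little good news about each site that excess traffic must pay for the risk it creates.

\section{Model and Performance Metrics}
\label{sec:model}

\subsection{Game Setup}
A game $G$ has a finite set $E$ of \emph{sites} and finitely many populations of nonatomic drivers.
Population $i$ has mass $m_i>0$ and is either \emph{V2V} or \emph{non-V2V}; the total mass is $M$.
Each of its drivers chooses a \emph{plan} from a nonempty family $\mathcal{P}_i\subseteq 2^E$, and the plan lists the sites to which she is exposed.
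We call $G$ a \emph{routing game} if the sites are the edges of a directed graph and each $\mathcal{P}_i$ consists of all paths between two nodes.
A choice between careful and reckless driving on a road segment is represented by two parallel edges.

The \emph{load} $f_e$ is the mass exposed to site $e$, averaged over days.
Each site has a crash cost $r_e\ge0$, a delay function $\ell_e$, and an accident odds function $o_e$.
Both functions map $[0,\infty)$ to $[0,\infty)$ and are continuous and nondecreasing.
On a given day, the indicator $A_e$ of an accident at $e$ satisfies
\begin{equation}
\PP(A_e=1)=p_e(f_e):=\frac{o_e(f_e)}{1+o_e(f_e)}. \label{eq:odds}
\end{equation}
For instance, \eqref{eq:odds} is the stationary probability when accidents arise on a clear site at rate $o_e(f_e)$ and are removed at rate one.
Plan $a$ costs
\begin{equation}
J(a)=\sum_{e\in a}\big(\ell_e(f_e)+r_eA_e\big). \label{eq:cost}
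\end{equation}

The V2V system obtains a finite-valued reading $Y_e$ from each site, with conditional law $K_e(\cdot\,|A_e)$.
The pairs $(A_e,Y_e)$ are independent across sites.

For real $d>0$ and $q\in[0,1]$, let $\GG(d,q)$ be the class of games such that, at every site,
\begin{gather}
\ell_e(tu)\ge t^d\ell_e(u),\qquad o_e(tu)\ge t^d o_e(u), \label{eq:degree}\\
K_e(y|1)\ge(1-q)K_e(y|0) \label{eq:quality}
\end{gather}
for all $t\in[0,1]$, $u\in[0,M]$ and readings $y$.
Condition \eqref{eq:degree} holds for polynomials of degree at most $d$ with nonnegative coefficients.
If instead $p_e$ is such a polynomial of degree $k$ and $p_e\le\bar p<1$ on $[0,M]$, then $uo_e'/o_e=up_e'/(p_e(1-p_e))$ shows that $o_e$ satisfies \eqref{eq:degree} with $d=k/(1-\bar p)$.
Condition \eqref{eq:quality} holds for a sensor that detects an accident with probability at most $q$ and otherwise behaves as on a clear road.
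For $q=1$ it places no restriction on the sensors.

\subsection{Signaling Equilibrium}
An \emph{assignment} $\sigma$ gives the probability $\sigma_i(a|y)$ that a driver of population $i$ uses plan $a$ when the vector of readings is $y$.
For non-V2V populations it may not depend on $y$.
Write $a_i$ for the resulting random plan.
The pair $(\sigma,f)$ is an \emph{outcome} if
\begin{equation}
f_e=\sum_i m_i\,\PP(e\in a_i)\quad\text{for all }e, \label{eq:consistency}
\end{equation}
where the probabilities are themselves computed at the loads $f$.
Its social cost is
\begin{equation}
S(\sigma,f)=\sum_i m_i\,\EE[J(a_i)]. \label{eq:social}
\end{equation}

A \emph{policy} $\pi$ shows a V2V driver of population $i$ a message $w_i$ from a finite set, drawn from $\pi_i(\cdot\,|Y)$.
Non-V2V drivers receive a constant message.
A \emph{behavior} $x$ gives the probability $x_i(a|w)$ of choosing $a$ after message $w$, so that $\pi$ and $x$ together induce an assignment.
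We call $(x,f)$ a \emph{signaling equilibrium} of $\pi$ if \eqref{eq:consistency} holds and $x_i(a|w)>0$ implies
\begin{equation}
\EE[J(a)\one_{w_i=w}]\le\EE[J(a')\one_{w_i=w}]\quad\forall a'\in\mathcal{P}_i. \label{eq:BR}
\end{equation}
Drivers interact only through average loads, so correlation among their messages plays no role.

A policy is a \emph{broadcast} if all V2V populations have the same message set and the same $\pi_i$.
A \emph{feedback policy} is a family of policies $\pi^f$ indexed by the loads.
Its signaling equilibria are the pairs $(x,f)$ that are signaling equilibria of $\pi^f$.
In particular, each is also an equilibrium of an ordinary policy.

\begin{example}
The game of~\cite{GB22}, with a continuous accident curve $p<1$, is a routing game on two parallel edges.
The careful edge has delay $1$ and no accidents, and the reckless edge has no delay and crash cost $1+r$.
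These costs exceed those of~\cite{GB22} by the accident indicator for both actions.
Hence the equilibria are the same, and \eqref{eq:social} is the sum of the social cost and the accident probability studied there.
Displaying each report with probability $\beta$ is a broadcast.
\end{example}

Equation \eqref{eq:consistency} follows~\cite{GB22} in applying $p_e$ to the average exposure.
The revision in~\cite{LBP} averages $p_e$ over daily exposures instead.
The two agree when $p_e$ is affine, and we make no claim about the revised equation otherwise.

\subsection{Research Objectives}
Let $\Sopt(G)$ be the least social cost of any outcome; the minimum exists because outcomes form a nonempty compact set.
This is what a planner achieves by reading all sensors and dictating all plans, with orders to non-V2V drivers fixed in advance.
Let $\Ssig(G)$ be the infimum of the social cost over all policies and their signaling equilibria.
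Our first objective is to find the smallest $\alpha$ such that
\begin{equation}
\Ssig(G)\le\alpha\,\Sopt(G)\quad\text{for all }G\in\GG(d,q). \label{eq:objective}
\end{equation}
Our second is to decide whether broadcasts suffice for a guarantee of this kind.

\section{Our Contributions}

\subsection{A Guarantee for Every Network}
The answer to \eqref{eq:objective} is
\begin{equation}
\alpha(d,q)=\sup_{0\le t<1}\frac{1-qt^{d+1}}{1-t+(1-q)t^{d+1}}. \label{eq:alpha}
\end{equation}
Equivalently, $\alpha(d,q)=1/(1-\mu)$, where
\begin{equation}
\mu=\sup_{0\le t<1}\frac{t(1-t^d)}{1-qt^{d+1}}. \label{eq:mu}
\end{equation}
Thus $\alpha$ is nondecreasing in $q$.
At $q=0$ it is the price of anarchy for delays of degree $d$~\cite{R03}.
At $q=1$ the fraction in \eqref{eq:alpha} is a chord slope of the convex function $t^{d+1}$, so $\alpha(d,1)=d+1$.
For $d=1$, maximizing \eqref{eq:mu} gives $\mu=1/(2+2\sqrt{1-q})$, and therefore
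\begin{equation*}
\alpha(1,q)=\frac{2+2\sqrt{1-q}}{1+2\sqrt{1-q}}.
\end{equation*}

The bound is achieved by the following feedback policy, which we call \emph{calibrated advice}.
Fix a \emph{target} $(\sigma^*,f^*)$, and write $p_e^*=p_e(f_e^*)$ for the target accident probabilities and $p_e=p_e(f_e)$ for the actual ones.
\begin{enumerate}
\item Modify the readings independently at each site.
If $p_e>p_e^*$, then with probability $1-p_e^*/p_e$ replace $Y_e$ by a fresh sample from $K_e(\cdot\,|0)$.
If $p_e<p_e^*$, then with probability $(p_e^*-p_e)/(1-p_e)$ replace it by a fresh sample from $K_e(\cdot\,|1)$.
Call the resulting vector $Z$.
\item Show each V2V driver of population $i$ a plan $a_i^*$ drawn from $\sigma_i^*(\cdot\,|Z)$, and nothing else.
\end{enumerate}
The first step suppresses reports where accidents are more frequent than intended, and adds false alarms where they are less frequent.
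Drivers know the policy and are free to disregard the advice.

\begin{theorem}
\label{thm:main}
Let $G\in\GG(d,q)$ and let $(\sigma,f^*)$ be any outcome of $G$.
There is a target $(\sigma^*,f^*)$ for which calibrated advice has a signaling equilibrium, and every one of its signaling equilibria has social cost at most $\alpha(d,q)\,S(\sigma,f^*)$.
In particular,
\begin{equation*}
\Ssig(G)\le\alpha(d,q)\,\Sopt(G)\le(d+1)\,\Sopt(G).
\end{equation*}
\end{theorem}

The factor does not depend on the size of the network, the level of adoption, or the cost of a crash.
The theorem also does not require solving the planner's problem, since it applies to any outcome that the planner can propose.
Without a growth condition, calibrated advice still competes with a planner who must carry more traffic.

\begin{proposition}
\label{prop:bicriteria}
Let $G$ be any game, let $\gamma>0$, and let $G_\gamma$ be $G$ with all masses multiplied by $1+\gamma$.
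Take an optimal outcome of $G_\gamma$ as the target.
Then calibrated advice has a signaling equilibrium in $G$, and each such equilibrium costs at most $\Sopt(G_\gamma)/\gamma$.
\end{proposition}

The argument has three parts.
Lemma~\ref{lemma:rearrange} arranges that a recommendation is never good news about a site outside the recommended plan.
Lemma~\ref{lemma:calibrate} shows that calibration makes accidents in excess of the target invisible, so that nobody can dodge them.
Lemma~\ref{lemma:pay} combines these facts to show that the drivers at an overloaded site pay for the overload.
The details are in Section~\ref{sec:proofs}.

\subsection{The Limits of Information Design}
Calibrated advice discards information, so one might hope to improve on it.
In the worst case this is impossible.

\begin{theorem}
\label{thm:tight}
For all $d>0$, $q\in[0,1]$ and $\alpha'<\alpha(d,q)$, there is a game $G\in\GG(d,q)$ with $\Ssig(G)>\alpha'\,\Sopt(G)$.
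It has one V2V and one non-V2V population, constant delays, and odds proportional to $u^d$.
If $q=1$, it can be taken to be a routing game.
\end{theorem}

In both constructions, V2V drivers can just manage to avoid the detected accidents that their own traffic causes.
Non-V2V drivers cannot be kept off the road, and the additional accidents that they cause fall on everybody.
To obtain this effect from route choice alone, we need a subnetwork that acts as a capacity constraint.

A \emph{bank} consists of $n$ parallel roads between two nodes, each a path of $L$ sites with zero delay and perfect sensors, and with no other edges at its interior nodes.
A road is \emph{clear} if none of its sites has an accident.

\begin{lemma}
\label{lemma:bank}
For all $d,\kappa,\eta>0$, there is a bank with odds proportional to $u^d$ that has the following properties in any routing game of total mass $1$.
\begin{itemize}
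\item[(a)] If every road has load at most $\kappa/n$, then some road is clear with probability at least $1-\eta$.
\item[(b)] In every outcome, the expected mass of drivers on clear roads of the bank is at most $\kappa+\eta$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\lambda=1+\eta/(2\kappa)$ and $\Lambda=\lambda^{-d/2}\log n$.
Give every site the odds $o(u)=(\Lambda/L)(nu/\kappa)^d$.
A road with load $u$ is clear with probability $\phi(u)=(1+o(u))^{-L}$, which decreases in $u$.
Since $\phi(\kappa/n)\ge e^{-\Lambda}$, the probability in (a) that no road is clear is at most
\begin{equation*}
\exp(-ne^{-\Lambda})=\exp\big(-n^{1-\lambda^{-d/2}}\big).
\end{equation*}
Choose $n$ so large that this is at most $\eta$ and also $n^{1-\lambda^{d/2}}<\eta/2$.
As $L\to\infty$ we have $n\phi(\lambda\kappa/n)\to n^{1-\lambda^{d/2}}$, so we may choose $L$ with $n\phi(\lambda\kappa/n)\le\eta/2$.

The total mass is $1$, so the expected mass that uses a road of load $u$ while it is clear is at most
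\begin{equation*}
\min\{u,\phi(u)\}\le\lambda\kappa/n+\phi(\lambda\kappa/n).
\end{equation*}
Summing over the $n$ roads gives (b).
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:tight}}
Fix $t\in(0,1)$.
Population 1 is V2V with mass $t$, and population 2 is non-V2V with mass $1-t$.
Put $D=\max\{1,d\}$, so that $u^d\ge1-D(1-u)$ on $[0,1]$.

\emph{General $q$.}
Let $n$ be large, $\varepsilon=n^{-1/2}$ and $k=\lceil qt^dn\varepsilon\rceil$.
A road consists of $n$ sites, each with zero delay, odds $\varepsilon u^d$, and crash cost $1/(n\varepsilon)$.
Each sensor reports an accident with probability $q$ and never reports a clear site.
Drivers of population 1 have time to be careful at only $k$ sites, so their plans are the subsets of $n-k$ sites.
Drivers of population 2 are either exposed at all $n$ sites or take an accident-free bypass with delay $1+\varepsilon$.

Consider any equilibrium of any policy.
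Since $p_e\le\varepsilon$, the road costs population 2 at most $1$ in expectation, and the bypass is unused.
Summing over the road therefore gives $\sum_e(1-f_e)=tk$.
Let $N$ be the number of accidents.
From $p_e\ge\varepsilon f_e^d/(1+\varepsilon)$ we obtain $\EE N\ge\varepsilon(n-Dtk)/(1+\varepsilon)$.
A driver of population 2 meets $N$ accidents, and a driver of population 1 meets at least $N-k$.
Hence
\begin{equation*}
\Ssig(G)\ge\frac{1-Dtk/n}{1+\varepsilon}-\frac{tk}{n\varepsilon},
\end{equation*}
and the right side tends to $1-qt^{d+1}$ as $n\to\infty$.

The planner can send population 2 to the bypass and have population 1 omit $k$ sites, taking reported sites first and breaking ties uniformly.
By symmetry, the load $t(1-k/n)$ at every site of the road satisfies \eqref{eq:consistency}, and then $p_e\le\varepsilon t^d$.
The number $N'$ of reports has mean at most $k$ and variance at most $n\varepsilon$, so $\EE(N'-k)_+\le\sqrt{n\varepsilon}$.
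A driver of population 1 meets $(N'-k)_+$ reported accidents, and on average at most $(1-q)n\varepsilon t^d$ unreported ones.
Thus
\begin{equation*}
\Sopt(G)\le(1-t)(1+\varepsilon)+(1-q)t^{d+1}+(n\varepsilon)^{-1/2}.
\end{equation*}
The ratio of the two bounds tends to the fraction in \eqref{eq:alpha}.
Choosing first $t$ and then $n$ proves the claim.

\emph{Routing games, $q=1$.}
Let $\varepsilon>0$ be small, $\kappa=\varepsilon t^{d+1}$, $\eta=\varepsilon^2$ and $R=D+1/\varepsilon$.
Join a node $s$ to a node $v$ by the bank of Lemma~\ref{lemma:bank}, with crash cost $R$ at each site.
Also join them by a \emph{main edge} with zero delay, odds $\varepsilon u^d$, crash cost $1/\varepsilon$ and a perfect sensor; write $p(u)$ for its accident probability.
Population 1 travels from $s$ to $v$.
Population 2 travels to $v$ from a node $s'$, which has a costless edge to $s$ and an accident-free bypass to $v$ with delay $1+\varepsilon$.

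The main edge has expected cost at most $1$, so the bypass is again unused at every equilibrium.
Let $g$ be the total load on the roads of the bank, and $g'$ the part carried by roads that are not clear.
Lemma~\ref{lemma:bank}(b) gives $g-g'\le\kappa+\eta$.
The main edge has load $1-g$, and the expected mass that uses it during an accident is at least $p(1-g)-g$.
The social cost is therefore at least
\begin{align*}
\frac{p(1-g)-g}{\varepsilon}+Rg'&\ge\frac{1}{1+\varepsilon}-Rg+Rg'\\
&\ge\frac{1}{1+\varepsilon}-R(\kappa+\eta),
\end{align*}
which tends to $1-t^{d+1}$ as $\varepsilon\to0$.

The planner can send population 2 to the bypass.
Population 1 takes a uniformly chosen clear road of the bank if the main edge has an accident and such a road exists, and takes the main edge otherwise.
Let $\psi(g)$ be the probability that some road is clear when each has load $g/n$.
For symmetric loads, \eqref{eq:consistency} reads $g=t\,p(t-g)\,\psi(g)$, which has a solution in $[0,t]$ by the intermediate value theorem.
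This solution satisfies $g\le\kappa$, so $\psi(g)\ge1-\eta$ and
\begin{equation*}
\Sopt(G)\le(1-t)(1+\varepsilon)+\eta.
\end{equation*}
The ratio of the two bounds tends to $(1-t^{d+1})/(1-t)$, which approaches $d+1$ as $t\to1$.
\hfill\QED

\subsection{The Failure of Broadcast Warnings}
Calibrated advice sends different messages to drivers on different trips.
Some such distinction is necessary, even under full adoption.

\begin{theorem}
\label{thm:broadcast}
For all $d>0$ and $C>0$, there is a routing game $G\in\GG(d,1)$ with two populations, both V2V, in which every signaling equilibrium of every broadcast costs more than $C\,\Sopt(G)$.
\end{theorem}

By Theorem~\ref{thm:main}, it follows that the advantage of personalized messages over broadcasts is unbounded.
This cannot happen with exogenous states and delays of bounded degree~\cite{NX}.
The difficulty is that a broadcast which deters a small group with a good alternative is equally bad news for everyone else.

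\subsubsection*{Proof of Theorem~\ref{thm:broadcast}}
Let $0<\delta<1/2$.
Take the bank of Lemma~\ref{lemma:bank} with $\kappa=1-\delta$, $\eta=\delta^2$ and crash cost $1$.
Each population has its own origin, with a costless edge to the entrance of the bank and an accident-free bypass to its exit, which is the common destination.
Population 1 has mass $1-\delta$ and bypass delay $1$.
Population 2 has mass $\delta$ and bypass delay $\delta$.

The planner can send population 2 to its bypass, and population 1 to a uniformly chosen clear road, or to its bypass if there is none.
With $\psi$ as above, the equation $g=(1-\delta)\psi(g)$ has a solution $g\in[0,\kappa]$.
Lemma~\ref{lemma:bank}(a) then gives $\Sopt(G)\le2\delta^2$.

Now consider an equilibrium of a broadcast, with social cost $S$.
Let $b_1,b_2$ be the loads of the bypasses, and let $g'$ be the expected mass on roads that are not clear.
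Then $S\ge b_1+g'$, and Lemma~\ref{lemma:bank}(b) gives
\begin{equation*}
b_1+b_2+g'\ge\delta-\delta^2\ge\delta/2.
\end{equation*}
Call a message \emph{discouraging} if, conditional on it, every road of the bank has expected cost at least $\delta$.
Population 2 takes its bypass only after such messages, so they have total probability at least $b_2/\delta$.
The joint law of accidents and messages is the same for population 1, and after a discouraging message each of its plans has expected cost at least $\delta$.
Hence $S\ge(1-\delta)b_2\ge b_2/2$.
Combining these inequalities yields $3S\ge\delta/2$.
Thus $S>C\,\Sopt(G)$ whenever $\delta<1/(12C)$.
\hfill\QED

\section{Proofs of Theorem~\ref{thm:main} and Proposition~\ref{prop:bicriteria}}
\label{sec:proofs}

We begin by choosing the target.

\begin{lemma}
\label{lemma:rearrange}
For every outcome $(\sigma,f^*)$ there is an outcome $(\sigma^*,f^*)$ with $S(\sigma^*,f^*)\le S(\sigma,f^*)$ in which
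\begin{equation}
\PP(A_e=1,\ a_i=a)\ge p_e^*\,\PP(a_i=a) \label{eq:nogoodnews}
\end{equation}
for every population $i$, plan $a\in\mathcal{P}_i$ and site $e\notin a$.
\end{lemma}

\begin{proof}
All probabilities in this proof are computed at $f^*$.
Non-V2V populations satisfy \eqref{eq:nogoodnews} with equality, and we leave them unchanged.
Fix a V2V population $i$ and let $\nu(a)=\EE[\sigma_i(a|Y)]$.
Discard plans with $\nu(a)=0$ and readings of probability zero.
Define
\begin{equation*}
\rho_e(y_e)=\PP(A_e=1|Y_e=y_e),\quad h_a(y)=\sum_{e\in a}r_e\rho_e(y_e).
\end{equation*}
By independence across sites, $\rho_e(Y_e)=\PP(A_e=1|Y)$.

Let $T$ be the compact convex set of kernels $\tau(a|y)$ with $\EE[\tau(a|Y)]=\nu(a)$ for all $a$.
Replacing $\sigma_i$ by any $\tau\in T$ preserves \eqref{eq:consistency} and all delay costs.
The expected crash cost per driver becomes $H(\tau)=\EE\sum_a\tau(a|Y)h_a(Y)$.
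For $\theta>0$, let $\tau_\theta$ minimize
\begin{equation*}
H(\tau)+\theta\,\EE\sum_a\tau(a|Y)\log\tau(a|Y)
\end{equation*}
over $T$.
Since $\sigma_i\in T$ and entropy lies in $[0,\log|\mathcal{P}_i|]$,
\begin{equation}
H(\tau_\theta)\le H(\sigma_i)+\theta\log|\mathcal{P}_i|. \label{eq:entropy}
\end{equation}

The set $T$ contains the strictly positive kernel $\tau(a|y)=\nu(a)$, and $u\log u$ has slope $-\infty$ at $0$.
Hence $\tau_\theta$ is strictly positive.
The Lagrange conditions for the linear equality constraints then give constants $c_a>0$ such that
\begin{equation*}
\tau_\theta(a|y)=\frac{c_a\exp(-h_a(y)/\theta)}{\sum_{a'}c_{a'}\exp(-h_{a'}(y)/\theta)}.
\end{equation*}

Let $e\notin a$ and fix all readings other than $y_e$.
The numerator does not depend on $y_e$, and the denominator is a nonincreasing function of $\rho_e(y_e)$.
Thus $\tau_\theta(a|y)$ is a nondecreasing function of $\rho_e(y_e)$.
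A random variable has nonnegative covariance with any nondecreasing function of itself.
Since $Y_e$ is independent of the other readings and $\EE\rho_e(Y_e)=p_e^*$, we conclude that
\begin{equation}
\EE[\rho_e(Y_e)\,\tau_\theta(a|Y)]\ge p_e^*\,\nu(a). \label{eq:cov}
\end{equation}

Let $\sigma_i^*$ be a limit point of $\tau_\theta$ as $\theta\to0$, extended arbitrarily to the discarded readings.
In the limit, \eqref{eq:entropy} gives $H(\sigma_i^*)\le H(\sigma_i)$ and \eqref{eq:cov} gives \eqref{eq:nogoodnews}.
Doing this for each V2V population completes the proof.
\end{proof}

Next, we show that calibrated readings behave exactly like true readings of a fictitious road system operating at the target.
We abbreviate $o_e=o_e(f_e)$ and $o_e^*=o_e(f_e^*)$, and likewise $\ell_e$ and $\ell_e^*$.
Let $E^+=\{e:f_e>f_e^*\}$ be the set of overloaded sites.
For $e\in E^+$, put
\begin{equation}
z_e=\frac{p_e-p_e^*}{1-p_e^*}=\frac{o_e-o_e^*}{1+o_e}. \label{eq:z}
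\end{equation}

\begin{lemma}
\label{lemma:calibrate}
For any target and any loads $f$, there are random variables $B_e\in\{0,1\}$, defined jointly with $A$ and $Z$, such that:
\begin{itemize}
\item[(a)] $(B,Z)$ has the law that $(A,Y)$ has at loads $f^*$;
\item[(b)] $A_e\le B_e$ for $e\notin E^+$;
\item[(c)] $\EE[A_e|B,Z]=z_e+(1-z_e)B_e$ for $e\in E^+$.
\end{itemize}
Moreover, calibrated advice has a signaling equilibrium.
\end{lemma}

\begin{proof}
Set $B_e=j$ if $Y_e$ was replaced by a sample from $K_e(\cdot\,|j)$, and $B_e=A_e$ if it was not replaced.
The replacement probabilities give $\PP(B_e=1)=p_e^*$.
We have $B_e\le A_e$ when $p_e\ge p_e^*$, and $A_e\le B_e$ when $p_e\le p_e^*$.
Given $(A_e,B_e)$, the reading $Z_e$ has law $K_e(\cdot\,|B_e)$.
The triples $(A_e,B_e,Z_e)$ are independent across sites, so (a) and (b) follow.
These facts also show that $\EE[A_e|B,Z]=\EE[A_e|B_e]$.
For $e\in E^+$ this equals $1$ if $B_e=1$ and $z_e$ if $B_e=0$, which is (c).

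The pair $(A_e,B_e)$ is the monotone coupling of Bernoulli variables with means $p_e$ and $p_e^*$.
Hence the law of $(A,Z)$ is continuous in $f$, and so are both sides of \eqref{eq:BR}.
For a behavior $x$ and $f\in[0,M]^E$, let $\Phi(x,f)$ be the set of pairs $(x',f')$ in which $x'$ satisfies \eqref{eq:BR} at $f$, and $f'$ is the right side of \eqref{eq:consistency} evaluated at $(x,f)$.
This correspondence maps a compact convex set to itself, has a closed graph, and has nonempty convex values.
Kakutani's theorem gives a fixed point, which is a signaling equilibrium.
\end{proof}

The social cost is the sum over sites of the nonnegative quantities
\begin{equation*}
S_e=f_e\ell_e+r_e\sum_i m_i\,\EE[A_e\one_{e\in a_i}].
\end{equation*}
Under full disclosure with perfect sensors, the second term can vanish however dangerous the site becomes, because drivers can use it only on clear days.
Calibrated advice prevents this.

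\begin{lemma}
\label{lemma:pay}
Suppose that \eqref{eq:quality} holds and that the target is an outcome satisfying \eqref{eq:nogoodnews}.
At every signaling equilibrium of calibrated advice, each $e\in E^+$ satisfies
\begin{equation}
S_e\ge f_e\ell_e+r_e\,\frac{f_eo_e-qf_e^*o_e^*}{1+o_e}. \label{eq:pay}
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lemma:calibrate}(a), Bayes' rule and \eqref{eq:quality},
\begin{align*}
\PP(B_e=1|Z)&=\frac{p_e^*K_e(Z_e|1)}{p_e^*K_e(Z_e|1)+(1-p_e^*)K_e(Z_e|0)}\\
&\ge(1-q)p_e^*.
\end{align*}
Consider a V2V population $i$, with recommended plan $a_i^*$ and chosen plan $a_i$.
The pair $(B,a_i^*)$ has the joint law of accidents and plans in the target.
We use the preceding bound when $e\in a_i^*$ and \eqref{eq:nogoodnews} when $e\notin a_i^*$, obtaining
\begin{equation*}
\PP(B_e=1|a_i^*)\ge p_e^*\big(1-q\one_{e\in a_i^*}\big).
\end{equation*}
The driver sees only $a_i^*$, so $a_i$ is independent of $B_e$ given $a_i^*$.
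Therefore
\begin{equation*}
\EE[B_e\one_{e\in a_i}]\ge p_e^*\,\PP(e\in a_i)-qp_e^*\,\PP(e\in a_i^*).
\end{equation*}
For a non-V2V population, the left side equals $p_e^*\,\PP(e\in a_i)$.
The V2V populations contribute at most $f_e^*$ to the target load, so
\begin{equation*}
\sum_i m_i\,\EE[B_e\one_{e\in a_i}]\ge p_e^*(f_e-qf_e^*).
\end{equation*}

Each $a_i$ depends only on $Z$ and independent randomness.
Lemma~\ref{lemma:calibrate}(c) thus gives
\begin{equation*}
\sum_i m_i\,\EE[A_e\one_{e\in a_i}]\ge z_ef_e+(1-z_e)p_e^*(f_e-qf_e^*).
\end{equation*}
Finally, substitute $z_e+(1-z_e)p_e^*=o_e/(1+o_e)$ and $(1-z_e)p_e^*=o_e^*/(1+o_e)$.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:main}}
Take the target from Lemma~\ref{lemma:rearrange} and write $S^*=S(\sigma^*,f^*)$.
An equilibrium exists by Lemma~\ref{lemma:calibrate}.
Fix any equilibrium and let $S$ be its social cost.

A V2V driver could follow her recommendation $a_i^*$.
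A non-V2V driver could draw a plan $a_i^*$ from $\sigma_i^*$ on her own.
By \eqref{eq:BR}, neither deviation is profitable, so $S\le\sum_im_i\EE[J(a_i^*)]$.
For $e\in E^+$ define
\begin{equation*}
\Delta_e=\ell_e-\ell_e^*+r_ez_e,
\end{equation*}
and set $\Delta_e=0$ otherwise.
By parts (b) and (c) of Lemma~\ref{lemma:calibrate}, every site satisfies
\begin{equation*}
\EE[\ell_e+r_eA_e\,|\,B,Z]\le\ell_e^*+r_eB_e+\Delta_e.
\end{equation*}
Since $(B,a_i^*)$ has the joint law of accidents and plans in the target, it follows that
\begin{equation}
S\le S^*+\sum_{e\in E^+}f_e^*\Delta_e. \label{eq:follow}
\end{equation}

We claim that $f_e^*\Delta_e\le\mu S_e$ for $e\in E^+$, with $\mu$ as in \eqref{eq:mu}.
Let $t=f_e^*/f_e\in[0,1)$.
For the delay, \eqref{eq:degree} gives
\begin{equation}
f_e^*(\ell_e-\ell_e^*)\le t(1-t^d)f_e\ell_e\le\mu f_e\ell_e. \label{eq:delaypart}
\end{equation}
For the accidents, we show that
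\begin{equation}
f_e^*(o_e-o_e^*)\le\mu\,(f_eo_e-qf_e^*o_e^*). \label{eq:oddspart}
\end{equation}
If $o_e=0$, both sides vanish.
Otherwise $s=o_e^*/o_e$ lies in $[t^d,1]$ by \eqref{eq:degree}, and
\begin{equation*}
\frac{f_e^*(o_e-o_e^*)}{f_eo_e-qf_e^*o_e^*}=\frac{t(1-s)}{1-qts}\le\frac{t(1-t^d)}{1-qt^{d+1}}\le\mu.
\end{equation*}
The first inequality holds because $(1-s)/(1-qts)$ decreases in $s$ when $qt<1$.
Multiply \eqref{eq:oddspart} by $r_e/(1+o_e)$ and add \eqref{eq:delaypart}.
By \eqref{eq:z} the left side is $f_e^*\Delta_e$, and by \eqref{eq:pay} the right side is at most $\mu S_e$.
This proves the claim.

Now \eqref{eq:follow} yields $S\le S^*+\mu S$.
Since $\mu\le d/(d+1)<1$, we obtain $S\le\alpha(d,q)S^*\le\alpha(d,q)S(\sigma,f^*)$.
For the last assertion, take $(\sigma,f^*)$ optimal, and recall that an equilibrium of a feedback policy is also an equilibrium of an ordinary policy.
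\hfill\QED

\subsubsection*{Proof of Proposition~\ref{prop:bicriteria}}
Lemma~\ref{lemma:calibrate} applies to any target, so an equilibrium exists.
The masses in the target are now $1+\gamma$ times those in $G$, so the derivation of \eqref{eq:follow} gives
\begin{equation*}
(1+\gamma)S\le\Sopt(G_\gamma)+\sum_{e\in E^+}f_e^*\Delta_e.
\end{equation*}
For $e\in E^+$, Lemma~\ref{lemma:calibrate}(c) implies $S_e\ge f_e(\ell_e+r_ez_e)\ge f_e^*\Delta_e$.
The sum is therefore at most $S$, and $\gamma S\le\Sopt(G_\gamma)$.
\hfill\QED

\section{Conclusion}
For independent hazards driven by average loads, and drivers with common costs, the worst-case price of replacing orders by information is exactly $\alpha(d,q)$.
With perfect sensors this price is $d+1$, whereas broadcast warnings have no finite guarantee.
Our bound concerns social cost, which includes crash losses; it does not bound accident frequency separately.
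It covers every equilibrium of the feedback policy, but we prove it for only one equilibrium once the calibration is frozen.
We have not determined the exact constant for routing games with $0<q<1$.
Correlated hazards, delays that depend on same-day traffic, and the efficient computation of good targets also remain to be studied.

\end{document}
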